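# Sophia on Separable Data: Maximum Margin, Endless Cycles and Universal Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many classifiers fit the training data, the optimizer decides which one is learned. On linearly separable data, gradient descent, Adam and Muon each maximize a margin. We ask which classifier is learned by Sophia, which divides the momentum by an estimated diagonal Hessian and clips the result. For logistic regression, both of Sophia's Hessian estimators are unbiased, yet the answer depends on the estimator. With the Gauss-Newton-Bartlett estimator, Sophia almost surely maximizes the $\ell_\infty$ margin. With the exact diagonal, or a sufficiently averaged Hutchinson estimator, the direction can cycle forever, and it does so on an open set of five-point problems. For the exact diagonal we characterize all limit behaviors: a set is the limit set of the normalized logits of some test points if and only if it is nonempty, compact and connected. With features in $\{-1,1\}$ the direction converges to the solution of an explicit convex program. With features in $\{-1,0,1\}$ the eventual label of a test point is undecidable.

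## 1 Introduction

Optimizers that reach the same training loss can learn different predictors. The standard model for this *implicit bias* is logistic regression on separable data. There, gradient descent maximizes the $\ell_2$ margin (Soudry et al., 2018), Adam maximizes the $\ell_\infty$ margin (Zhang et al., 2024), and Muon maximizes the spectral-norm margin (Fan et al., 2025).

Sophia (Liu et al., 2023) uses a diagonal Hessian as its pre-conditioner and clips each coordinate of the update. It comes in two versions, Sophia-H and Sophia-G, which differ only in how they estimate the diagonal. The analysis of Liu et al. uses the exact full Hessian and assumes a unique minimizer, so it does not say which classifier is selected. One might expect both versions to behave like the version with the exact diagonal, which we call Sophia-E. One might also expect all three to maximize a margin that depends on the clipping threshold.

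This paper shows that both expectations are false. All three versions drive the loss to zero, but their directions behave as follows.

| Version | Data | Long-run behavior |
|---|---|---|
| G | all separable data | maximizes the $\ell_\infty$ margin (Theorem 3.3) |
| E | features in $\{-1,1\}$ | solves a regularized margin problem (Theorem 3.4) |
| E, H | an open set of five-point problems | cycles forever, also with weight decay (Theorem 3.5) |
| E | features in $[-1,1]$ | can have any compact connected limit set (Theorem 3.6) |
| E | features in $\{-1,0,1\}$ | eventual predictions are undecidable (Theorem 3.6) |

The results concern the discrete full-batch algorithm, including momentum, clipping and infrequent Hessian updates. The learning rate tends to zero, so the cycles are not caused by large steps.

## 2 Method

Section 2.1 describes the vector field behind our constructions. Sections 2.2 and 2.3 specify the algorithm and its estimators.

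### 2.1 Motivations

We identify a labeled example with the vector $a_i\in\mathbb R^d$ obtained by multiplying its features by its $\pm1$ label. The margins and the loss are
$$z_i(\theta)=\langle a_i,\theta\rangle,\qquad z_{\min}=\min_i z_i,\qquad L(\theta)=\frac1n\sum_{i=1}^n\ln(1+e^{-z_i}).$$
When the loss and the learning rate are small, Sophia-E moves with velocity close to
$$U_j(\theta)=\operatorname{clip}\Big(\frac{\sum_ip_ia_{ij}}{\gamma\sum_ip_ia_{ij}^2}\Big),\qquad p_i=\frac{e^{-z_i}}{\sum_le^{-z_l}},\tag{1}$$
where $\operatorname{clip}$ is the projection onto $[-1,1]$.

**The hardest examples choose the geometry.** The denominator in (1) depends on which examples currently have the smallest margin. If one example $i$ dominates and nothing is clipped, then $U_j=1/(\gamma a_{ij})$. Our toy dataset is
$$a_{ij}=v_{i+j}/\gamma,\qquad (v_0,\dots,v_4)=(64,16,4,1,-8),\tag{2}$$
with indices modulo 5. On this dataset, working on example $i$ makes example $i+1$ the hardest, and each turn lasts at least twice as long as the previous one.

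**Means and mean squares are separate degrees of freedom.** Suppose a block of weights stays equal by symmetry. The gradient then sees only the mean of an example's features in that block, while the diagonal Hessian sees their mean square. We will use the means to evaluate threshold tests, and the mean squares to prescribe the velocity for each outcome of the tests.

### 2.2 Sophia on Separable Data

We run Algorithm 3 of Liu et al. (2023) on the full batch. Starting from $m_0=h_0=0$,
$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)\nabla L(\theta_t),\\
h_t&=\beta_2h_{t-1}+(1-\beta_2)\hat h_t\ \text{ if } t\equiv1 \!\!\pmod k,\qquad h_t=h_{t-1}\ \text{ otherwise},\\
u_t&=\operatorname{clip}\big(-m_t/\max\{\gamma h_t,\epsilon\}\big),\qquad \theta_{t+1}=(1-\lambda\eta_t)\theta_t+\eta_tu_t .
\end{aligned}
$$
Operations on vectors, including squares, are coordinate-wise. A zero denominator gives $-\operatorname{sign}(m_t)$ in that coordinate. We write $\tau_t=\sum_{s<t}\eta_s$.

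### 2.3 Diagonal Hessian Estimators

Let $q_i=1/(1+e^{z_i})$ and $r_i=q_i(1-q_i)$. Then $\nabla L=-\frac1n\sum_i q_ia_i$ and $\nabla^2L=\frac1n\sum_i r_ia_ia_i^\top$.

**Exact diagonal (Sophia-E).** We take $\hat h=\operatorname{diag}(\nabla^2L)$.

**Hutchinson (Sophia-H).** We take $\hat h=\upsilon\odot(\nabla^2L\,\upsilon)$ with a fresh $\upsilon\sim\mathcal N(0,I_d)$.

**Gauss-Newton-Bartlett (Sophia-G).** The labels are resampled from the model, which flips label $i$ with probability $q_i$. With independent $\xi_i\sim\operatorname{Bernoulli}(q_i)$, the estimator is
$$\hat h=\frac1n\Big(\sum_i(\xi_i-q_i)a_i\Big)^2.$$

All three have the same expectation. However, the last one is $O(L^2)$ unless a label flips, which has probability $O(L)$. Its typical value is therefore far below its mean late in training.

## 3 Theoretical Analysis

We make two assumptions throughout.

**Assumption 3.1.** The $\ell_\infty$ margin $\mu=\max_{\|w\|_\infty\le1}z_{\min}(w)$ is positive, and no feature vanishes on all examples.

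**Assumption 3.2.** The hyperparameters satisfy $\gamma>0$, $\beta_1,\beta_2\in[0,1)$ and $k\ge1$. The learning rates are deterministic and positive, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Unless stated otherwise, $\lambda=\epsilon=0$.

Setting $\epsilon=0$ follows the treatment of Adam by Zhang et al. (2024). As the loss vanishes, a fixed $\epsilon>0$ would replace the pre-conditioner altogether.

**Theorem 3.3 (Maximum margin).** For all three versions and every $\theta_1$, we have $L(\theta_t)\to0$ almost surely. For Sophia-G, almost surely,
$$z_{\min}(\theta_t)/\|\theta_t\|_\infty\to\mu .$$

Thus Sophia-G has the implicit bias of Adam for every $\gamma$. Replacing its estimator by the estimator's mean changes the answer.

**Theorem 3.4 (Exact diagonal).** Run Sophia-E from any $\theta_1$.

(a) We have
$$\liminf_{t\to\infty}\frac{z_{\min}(\theta_t)}{\|\theta_t\|_\infty}\ \ge\ \Gamma:=\max_{\|w\|_\infty\le1}\min_i\Big\{\langle a_i,w\rangle-\frac\gamma4\|a_i\odot w\|_2^2\Big\}>0 .$$

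(b) If $|a_{ij}|=c_j$ for all $i,j$, then
$$\frac{\theta_t}{\tau_t}\to w_\gamma:=\operatorname*{arg\,max}_{\|w\|_\infty\le1}\Big\{z_{\min}(w)-\frac\gamma2\sum_jc_j^2w_j^2\Big\}\neq0 .$$

By (a), Sophia-E loses at most $\frac\gamma4\max_i\|a_i\|_2^2$ of the margin. The constant $1/4$ is optimal. For the single example $(2/\gamma,c)$ with small $c>0$, part (b) gives $w_\gamma=(1/2,1)$, which loses exactly $1/\gamma$.

For $\pm1$ features and $\gamma\ge1$, the unconstrained maximizer in (b) is a convex combination of the $a_i/\gamma$. It lies in the cube, so $w_\gamma$ is the $\ell_2$ max-margin direction. On such data Sophia-E agrees with gradient descent, while Sophia-G agrees with Adam.

Without equal magnitudes, there may be no limiting classifier.

**Theorem 3.5 (Robust cycles).** Consider Sophia-E, or Sophia-H with $\beta_2\ge\beta^*$, where $\beta^*<1$ depends only on $\gamma$. There is a nonempty open set of pairs (five separable examples in $\mathbb R^5$, initial point) on which the following holds, surely for Sophia-E and with probability at least $0.99$ for Sophia-H. The direction $\theta_t/\|\theta_t\|_\infty$ has no limit, and the predicted label of the point $a_2-a_1$ changes infinitely often.

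The same holds for every sufficiently small weight decay $\lambda>0$ and every $\epsilon\in[0,\epsilon_0(\lambda)]$, where $\epsilon_0(\lambda)>0$.

Our last theorem determines what else can happen. For test points $\tilde a_1,\dots,\tilde a_J$, define the *normalized logits*
$$f_t=\big(\langle\tilde a_j,\theta_t\rangle/\|\theta_t\|_\infty\big)_{j\le J}\in\mathbb R^J .$$

**Theorem 3.6 (Universality).** Fix any hyperparameters satisfying Assumption 3.2, and run Sophia-E from $\theta_1=0$.

(a) A set $\mathcal K\subset\mathbb R^J$ is the set of limit points of $(f_t)$, for some finite separable dataset and some test points, if and only if it is nonempty, compact and connected. The training features can be taken in $[-1,1]$, in a dimension that depends only on $J$.

(b) Let $\gamma$ be rational. From any counter machine one can compute a separable dataset with features in $\{-1,0,1\}$ and one test point such that $f_t\to-1$ if the machine halts and $f_t\to1$ otherwise.

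The halting problem for counter machines is undecidable (Minsky, 1967). So no computable rule, whether a margin problem or anything else, gives the eventual predictions of Sophia-E on ternary data. The datasets we construct have a unique $\ell_\infty$ max-margin direction, so Sophia-G converges in direction on all of them. The proofs are in Appendix B.

## 4 Related work

**Implicit bias on separable data.** Margin maximization is known for boosting with small steps (Telgarsky, 2013), gradient descent (Soudry et al., 2018) and steepest descent (Gunasekar et al., 2018). AdaGrad converges in direction, although the limit depends on the run (Qian & Qian, 2019). The closest work is the analysis of Adam by Zhang et al. (2024), followed by that of Muon by Fan et al. (2025). Our Lemmas B.1 and B.3 adapt their way of controlling moving averages and turning loss decay into margin. Mini-batching can change the bias (Baek et al., 2025; Li et al., 2026), and Xie & Li (2024) describe the limits of AdamW when it converges. We know of no earlier implicit-bias result for Sophia.

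**Noisy pre-conditioners.** Nayak et al. (2026) observe that inverting a noisy pre-conditioner biases the update of optimizers including Sophia, and they propose a correction. Theorems 3.3 and 3.4 show that the estimator's noise can determine the limiting classifier.

**Cycling dynamics.** AdaBoost's example weights can cycle, and it can converge to a suboptimal margin (Rudin et al., 2004). In Theorem 3.5 the normalized classifier itself does not converge. The mechanism is an attracting heteroclinic cycle with divergent time averages, as in May & Leonard (1975) and Gaunersdorfer (1992).

**Computation in learning dynamics.** Online gradient descent can encode polynomial-space computation (Chatziafratis et al., 2019), and replicator dynamics in games is Turing complete (Andrade et al., 2023). Here the computation happens during full-batch minimization of one convex loss. We borrow clocked copying of registers from Branicky (1995), and the storage of an infinite sequence in one real weight from Siegelmann & Sontag (1994). The new step is Lemma B.7, which compiles such systems into training data.

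## 5 Conclusion

Sophia's Hessian estimator affects which classifier it learns. Label resampling yields the $\ell_\infty$ max-margin classifier. The exact diagonal yields a margin guarantee, and a convex characterization when feature magnitudes are equal. On general separable data, its normalized test logits can have any nonempty compact connected limit set.

## References

- Andrade, Frongillo, Piliouras. No-regret learning in games is Turing complete. EC, 2023.
- Baek, Song, Yun. Implicit bias of per-sample Adam on separable data: departure from the full-batch regime. Preprint, 2025.
- Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. Theoret. Comput. Sci., 1995.
- Chatziafratis, Roughgarden, Wang. On the computational power of online gradient descent. COLT, 2019.
- Fan, Schmidt, Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. arXiv:2502.04664, 2025.
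- Gaunersdorfer. Time averages for heteroclinic attractors. SIAM J. Appl. Math., 1992.
- Gunasekar, Lee, Soudry, Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.
- Li, Tang, Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557, 2026.
- Liu, Li, Hall, Liang, Ma. Sophia: a scalable stochastic second-order optimizer for language model pre-training. arXiv:2305.14342, 2023.
- May, Leonard. Nonlinear aspects of competition between three species. SIAM J. Appl. Math., 1975.
- Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
- Nayak et al. Correcting stochastic update bias in preconditioned language model optimizers. arXiv:2605.20756, 2026.
- Qian, Qian. The implicit bias of AdaGrad on separable data. NeurIPS, 2019.
- Rudin, Daubechies, Schapire. The dynamics of AdaBoost: cyclic behavior and convergence of margins. JMLR, 2004.
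- Siegelmann, Sontag. Analog computation via neural networks. Theoret. Comput. Sci., 1994.
- Soudry, Hoffer, Nacson, Gunasekar, Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
- Telgarsky. Margins, shrinkage, and boosting. ICML, 2013.
- Xie, Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. arXiv:2404.04454, 2024.
- Zhang, Zou, Cao. The implicit bias of Adam on separable data. NeurIPS, 2024.

## A Limitations

**Setting.** The results are asymptotic and concern full-batch training of a linear model. Only Theorem 3.5 covers weight decay and $\epsilon>0$.

**Constructions.** The datasets in Theorem 3.6 use exact symmetries and many repeated examples. Theorem 3.5 needs neither, but its initial points are far from zero. Its threshold $\beta^*$ may exceed the default $\beta_2=0.99$.

## B Theoretical Analyses: Details of Section 3

Section B.1 removes the moving averages. Section B.2 proves the two positive theorems, Section B.3 proves Theorem 3.5, and Section B.4 proves Theorem 3.6. Symbols introduced in Sections B.3 and B.4 are local to those sections.

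### B.1 The limiting vector field

Let $B=\max_i\|a_i\|_1$, and let $a_{\min}$ be the smallest nonzero $|a_{ij}|$. Let $Q_t$ and $R_t$ be the averages over $i$ of $q_i(\theta_t)$ and $r_i(\theta_t)$.

When $\lambda>0$, we assume $\lambda\max\{1,\|\theta_1\|_\infty,\sup_t\eta_t\}\le1$. By induction $\lambda\|\theta_t\|_\infty\le1$, so $\|\theta_{t+1}-\theta_t\|_\infty\le2\eta_t$. Both $\ln q_i$ and $\ln r_i$ are 1-Lipschitz in $z_i$. Hence between steps $s\le t$, each of $q_i,r_i,Q,R$ changes by a factor of at most $\kappa_{t,s}=e^{2B(\tau_t-\tau_s)}$.

**Lemma B.1.** Let $\omega_{t,s}$ be the weight of step $s$ in $m_t$, or in $h_t$. There are $C$, $\rho<1$ and a square-summable sequence $\delta_t\ge\eta_t$, depending only on $B$, $\beta_1,\beta_2,k$ and the learning rates, such that
$$\omega_{t,s}\kappa_{t,s}\le C\rho^{t-s},\qquad \Big|1-\sum_s\omega_{t,s}\Big|+\sum_s\omega_{t,s}(\kappa_{t,s}-1)\le\delta_t .$$
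In particular, $\sum\eta_t\delta_t<\infty$, and the moving averages of $q_i$ and $r_i$ equal their current values up to relative error $\delta_t$.

*Proof.* Let $\beta=\max\{\beta_1,\beta_2^{1/k},1/2\}$. Then $\omega_{t,s}\le C\beta^{t-s}$ and $|1-\sum_s\omega_{t,s}|\le C\beta^t$. By Cauchy–Schwarz, $\tau_t-\tau_s\le\|\eta\|_2\sqrt{t-s}$. This gives the first bound with $\rho=\sqrt\beta$. Since $e^y-1\le ye^y$, the second bound holds with
$$\delta_t=\eta_t+C\beta^t+C\sum_{l\ge1}\rho^l(\eta_{t-1}+\dots+\eta_{t-l}),$$
where $\eta_s=0$ for $s\le0$. As a sequence in $t$, the last sum has $\ell_2$ norm at most $\|\eta\|_2\sum_l l\rho^l$. ∎

Let $\theta(\tau)$ be the piecewise linear path with $\theta(\tau_t)=\theta_t$. Define the error $e$ by
$$\dot\theta=U(\theta)-\lambda\theta+e .\tag{3}$$

**Lemma B.2.** For Sophia-E with $\epsilon=0$ and $\tau\in(\tau_t,\tau_{t+1})$,
$$\|e(\tau)\|_\infty\le C\big(\delta_t+\exp(-z_{\min}(\theta(\tau)))\big),$$
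where $C$ depends only on $\gamma$, $B$ and $a_{\min}$.

*Proof.* Let $\alpha$ be the quantity in parentheses. Since $\|e\|_\infty\le4$, we may assume that $\alpha$ is small. The update $u_t$ is given by (1), with $p_i$ replaced by the moving average of $q_i$ in the numerator and of $r_i$ in the denominator. By Lemma B.1, both averages equal $\exp(-z_i(\theta(\tau)))(1+O(\alpha))$. Because $\sum_ip_i|a_{ij}|\le\sum_ip_ia_{ij}^2/a_{\min}$, these replacements change the ratio by $O(\alpha)$. Finally, $\lambda\|\theta(\tau)-\theta_t\|_\infty\le2\eta_t$. ∎

We also use the soft margin $S=-\ln\sum_ie^{-z_i}$. It satisfies $S\le z_{\min}$, and its gradient is $g=\sum_ip_ia_i$.

### B.2 Margin guarantees

Write $L_t=L(\theta_t)$, and define the progress of step $t$ as $\pi_t=\langle-m_t,u_t\rangle/Q_t\ge0$. For scalars $b$, $h\ge0$ and $|w|\le1$, the AM–GM inequality gives
$$b\operatorname{clip}\Big(\frac b{\gamma h}\Big)=\min\Big\{|b|,\frac{b^2}{\gamma h}\Big\}\ge bw-\frac\gamma4hw^2,\tag{4}$$
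where the left side is $|b|$ if $h=0$.

**Lemma B.3 (Descent Lemma).** The following hold along every run of each version.

1. If $\sum\eta_t\pi_t=\infty$, then $L_t\to0$.
2. If $\sum_{t<T}\eta_t\pi_t\ge(c-o(1))\tau_T$ with $c>0$, then $\liminf_T z_{\min}(\theta_T)/\|\theta_T\|_\infty\ge c$.

*Proof.* By Lemma B.1,
$$\|m_t-\nabla L(\theta_t)\|_1\le B\delta_tQ_t.\tag{5}$$
In particular, $\pi_t$ is bounded. Since $r_i\le q_i$, the second derivative of $L$ in direction $u_t$ is at most $B^2e^{B\eta_t}Q_t$ along the step. Using Taylor's theorem and $Q_t\le L_t$, we get
$$L_{t+1}\le(1+C\eta_t\delta_t)L_t-\eta_tQ_t\pi_t .$$
Hence $L_t$ converges and $\sum\eta_tQ_t\pi_t<\infty$. Since $Q_t\ge(1-e^{-L_t})/n$, a positive limit would force $\sum\eta_t\pi_t<\infty$. This proves the first claim.

In the second claim, $L_t\to0$ by the first, so $Q_t/L_t\to1$. Taking logarithms and summing gives $\ln L_T\le-(c-o(1))\tau_T$. Now use $e^{z_i}\ge1/(nL)-1$ and $\|\theta_T\|_\infty\le\|\theta_1\|_\infty+\tau_T$. ∎

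*Proof of Theorem 3.3.* Let $N_t=\|h_t\|_1/Q_t$. Apply (4) in every coordinate, with $w$ equal to $c\in[0,1]$ times a max-margin vector. Together with (5), this gives
$$\pi_t\ge c\mu-B\delta_t-\tfrac\gamma4c^2N_t.\tag{6}$$
Let $\hat N_s=\|\hat h_s\|_1/Q_s$ on Hessian steps and $\hat N_s=0$ otherwise. Lemma B.1 gives
$$N_t\le C\sum_{s\le t}\rho^{t-s}\hat N_s.\tag{7}$$

*The loss vanishes.* Let $\mathbb E_s$ denote expectation given the past before $\hat h_s$ is drawn. For every version, $\mathbb E_s\|\hat h_s\|_1\le d\operatorname{tr}\nabla^2L(\theta_s)$, so $\mathbb E_s\hat N_s\le dB^2$. By (7) and Fatou's lemma, almost surely
$$\liminf_T\ \tau_T^{-1}\sum_{t<T}\eta_tN_t<\infty .$$
On each such run, (6) with a small enough $c>0$ gives $\sum\eta_t\pi_t=\infty$. Thus $L_t\to0$.

*The margin of Sophia-G.* Since $\mathbb E_s|\xi_i-q_i|\le2q_i$, on Hessian steps we have
$$\mathbb E_s\hat N_s^{1/2}=\frac{\mathbb E_s\|\sum_i(\xi_i-q_i)a_i\|_2}{\sqrt{nQ_s}}\le2B\sqrt{nQ_s}\to0 .\tag{8}$$
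Let $\tilde\eta_s=\sum_{l\ge0}\rho^{l/2}\eta_{s+l}$. This sequence is square-summable, and $\sum_{s<T}\tilde\eta_s=O(\tau_T)$. The martingale $\sum_s\tilde\eta_s(\hat N_s^{1/2}-\mathbb E_s\hat N_s^{1/2})$ is bounded in $L^2$, so it converges almost surely. By (7) and (8), almost surely,
$$\sum_{t<T}\eta_tN_t^{1/2}\le C\sum_{s<T}\tilde\eta_s\hat N_s^{1/2}=o(\tau_T).$$
Using (6) with $c=0$ and $c=1$, we obtain
$$\pi_t\ge\mu-B\delta_t-\min\{\mu,\gamma N_t/4\}\ge\mu-B\delta_t-\tfrac12\sqrt{\gamma\mu N_t}.$$
Lemma B.3 shows that the normalized margin has lower limit at least $\mu$. By definition it never exceeds $\mu$. ∎

*Proof of Theorem 3.4.* (a) A small multiple of a max-margin vector shows that $\Gamma>0$. For Sophia-E, $h_t\le(1+\delta_t)\frac1n\sum_iq_ia_i^2$. Apply (4) and (5) with the maximizer in the definition of $\Gamma$. This gives $\pi_t\ge\Gamma-C\delta_t$, and Lemma B.3 applies.

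(b) Let $\Omega(w)=\frac\gamma2\sum_jc_j^2w_j^2$ and $V=z_{\min}(w_\gamma)-\Omega(w_\gamma)$. As in (a), $V>0$, so $w_\gamma\ne0$. The vector $U$ maximizes $\langle g,w\rangle-\Omega(w)$ over the cube. Therefore
$$\langle g,U\rangle-\Omega(U)\ge\langle g,w_\gamma\rangle-\Omega(w_\gamma)\ge V .$$
By Theorem 3.3 and Lemma B.2, $e\to0$. Hence $\dot S\ge V+\Omega(\dot\theta)-o(1)$. Integrate this and apply Jensen's inequality. The point $\bar u=(\theta(\tau)-\theta_1)/\tau$ lies in the cube and satisfies
$$z_{\min}(\bar u)-\Omega(\bar u)\ge V-o(1).$$
The objective is strongly concave, so $\bar u\to w_\gamma$. ∎

### B.3 Cycles on five examples

In this section we regard $U$ as a function of $p$ and of the data. Near the dataset (2) no feature is close to zero, so this function is uniformly continuous. The dataset is separable because $\sum_j v_j=77>0$.

**Lemma B.4.** For the dataset (2), let $\Phi_l(p)=\gamma\langle a_{i+l}-a_i,U\rangle$.

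1. If $p_i=1$, then $(\Phi_1,\dots,\Phi_4)=(-20\tfrac14,\ 55\tfrac18,\ 26\tfrac1{64},\ 6\tfrac34)$.
2. There is $c>0$ such that $\Phi_1(p)\le-2c$ whenever $p_i+p_{i+1}=1$.

*Proof.* By symmetry, take $i=0$. The ratio in (1) is a convex combination of the numbers $1/v_{l+j}$, with weights proportional to $p_lv_{l+j}^2$. So clipping has no effect. In the first case, $\Phi_l=\sum_jv_{j+l}/v_j-5$, which gives the stated values.

In the second case, the $j$-th term of $\Phi_1$ is a convex combination of $x-1$ and $1-1/x$, where $x=v_{j+1}/v_j$. Three terms have $x=1/4$. They are at most $-3/4$, with equality only if $p_0=1$. Two terms have $x=-8$. They are at most $9/8$, with equality only if $p_1=1$. Hence $\Phi_1<0$ on the whole segment, and compactness gives $c$. ∎

**Lemma B.5.** Fix $\alpha>0$ and a small neighborhood of the dataset (2). Consider Sophia-E, or Sophia-H with $\beta_2$ close enough to 1 in terms of $\alpha$ and $\gamma$. There is $t_0$, independent of the data, $\theta_1$ and $\lambda$, such that with probability at least $0.99$ (surely for Sophia-E),
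$$\int_I\|e\|_\infty\le\alpha+C\int_I\exp(-z_{\min})$$
for every interval $I\subset[\tau_{t_0},\infty)$ of length $\gamma$. The constant $C$ depends only on $\gamma$. If $\lambda>0$, this also holds for all sufficiently small $\epsilon>0$.

*Proof.* For Sophia-E with $\epsilon=0$, use Lemma B.2 and $\delta_t\to0$.

For Sophia-H, let $\zeta_s=(\hat h_s-\operatorname{diag}\nabla^2L(\theta_s))/R_s$. These vectors have conditional mean zero, and their conditional fourth moments are bounded in terms of $\gamma$. Every diagonal entry of the Hessian is at least $a_{\min}^2R_t$. So the noise changes the denominator of the update by a relative amount $O(\nu_t)$, where
$$\nu_t=\|M_t\|_2+\sum_s\omega_{t,s}(\kappa_{t,s}-1)\|\zeta_s\|_2,\qquad M_t=\sum_s\omega_{t,s}\zeta_s .$$
The proof of Lemma B.2 then gives the same bound with $\delta_t+\nu_t$ in place of $\delta_t$.

The second term of $\nu_t$ has mean $O(\delta_t)$. By Markov's inequality, its integral over $[\tau_{t_0},\infty)$ tends to zero in probability as $t_0\to\infty$.

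For the first term, on a Hessian step we have
$$\|M_s\|_2^2=\beta_2^2\|M_{s-1}\|_2^2+(1-\beta_2)^2\,\mathbb E_s\|\zeta_s\|_2^2+d_s,$$
where the $d_s$ are martingale differences bounded in $L^2$. Set $d_s=0$ for all other integers $s$. Unrolling the recursion gives
$$\|M_t\|_2^2\le C(1-\beta_2)+W_t,\qquad W_t=\sum_{l\ge0}\beta_2^{2\lfloor l/k\rfloor}d_{t-l}.$$
Apply Doob's inequality for each lag $l$ and sum over $l$. This shows that $W^*=\sup_T|\sum_{t_0\le t<T}\eta_tW_t|$ has $L^2$ norm $O\big((\sum_{t\ge t_0}\eta_t^2)^{1/2}\big)$. By Cauchy–Schwarz,
$$\int_I\|M\|_2\le\big(C\gamma^2(1-\beta_2)+2\gamma W^*\big)^{1/2}.$$
It suffices to choose $\beta_2$ first and then $t_0$.

Finally, if $\lambda>0$, then $\|\theta_t\|_\infty\le1/\lambda$, so $R_t$ is bounded below. A small $\epsilon$ adds an arbitrarily small relative error to the denominator. ∎

*Proof of Theorem 3.5.* Divide $[\tau_{t_0},\infty)$ into *ticks* of length $\gamma$, and work on the event of Lemma B.5. We choose a small $\alpha$, a small neighborhood of (2), and large constants $K$ and $H$, in that order. Afterwards we choose $t_0$, $\theta_1$, $\lambda$ and $\epsilon$. In one tick, $S$ and each difference of margins change by at most $D=4B\gamma$.

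*The errors stay small.* Suppose $S\ge K$ at the start of a tick. For large $K$, the integral of $\|e\|_\infty$ over the tick is then at most $2\alpha$. By (4), $\langle g,U\rangle\ge\Gamma$, and $\Gamma$ is bounded below on the neighborhood. Also $\langle g,\theta\rangle=S-\sum_i p_i\ln p_i\le S+\ln5$. Thus
$$\dot S\ge\Gamma-B\|e\|_\infty-\lambda(S+\ln5).$$
For small $\alpha$ and $\lambda$, the tick ends with $S\ge e^{-\lambda\gamma}K+\gamma\Gamma/2\ge K$. So the condition $S\ge K$ persists.

*One tick.* Let $y_l=z_{i+l}-z_i$. By (3), a tick replaces $y_l$ by $e^{-\lambda\gamma}y_l+I_l$, where
$$I_l=\int_0^\gamma e^{-\lambda(\gamma-s)}\langle a_{i+l}-a_i,U+e\rangle\,ds .$$
If $y_l\ge K$ at the start, then $p_{i+l}\le e^{D-K}$ throughout. Lemma B.4 and continuity give two rules.

- **(R1)** If $y_1,\dots,y_4\ge K$, then $I_1\in[-21,-20]$, $I_2\ge55$ and $I_3,I_4\ge6$.
- **(R2)** If $y_2,y_3,y_4\ge K$, then $I_1\le-c$.

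*One turn.* Say that the run is in *state $i$* if $y_1\ge H$ and $y_2,y_3,y_4\ge K$. We show that state $i$ leads to state $i+1$.

Take $3H\lambda\gamma\le1$, so that $e^{-\lambda\gamma}y\ge\min\{y,3H\}-1$ for $y\ge0$. Starting from state $i$, rule (R1) applies until $y_1<K$. This takes a finite number $T\ge(H-K)/22\ge H/24$ of ticks. At that point,
$$y_2\ge\min\{54T,3H\}\ge2H,\qquad y_3,y_4\ge\min\{5T,3H\}\ge H/5 .$$
Let $T_0=\lceil4K/c\rceil$, and take $H\ge12(K+DT_0)$ and $\lambda\gamma K\le c/2$. Then (R2) applies for the next $T_0$ ticks, and within that time $y_1$ falls to $-K$ or below. The gaps relative to example $i+1$ are now
$$y_2-y_1\ge H,\qquad y_3-y_1\ge K,\qquad y_4-y_1\ge K,\qquad -y_1\ge K .$$
This is state $i+1$.

*Conclusion.* The data matrix is invertible, because it is strictly diagonally dominant after a row permutation. So we can choose $\theta_1$ such that $S\ge K$ and the inequalities of state 1 hold with slack larger than $4B\tau_{t_0}$. This remains true on a bounded open neighborhood of the pair (data, $\theta_1$). It ensures that $S\ge K$ and that the run is in state 1 at time $\tau_{t_0}$.

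It follows that $z_2-z_1$ is at least $H$ infinitely often and at most $-K$ infinitely often. Since $\eta_t\to0$, the predicted label of $a_2-a_1$ changes infinitely often along the iterates.

It remains to show that $(z_2-z_1)/\|\theta\|_\infty$ has a positive upper limit, which rules out a limiting direction. If $\lambda>0$, this holds because $\theta$ is bounded. If $\lambda=0$, a turn of length $T$ leaves a leading gap of at least $55T-DT_0$. The next turn then has length at least $(55T-DT_0-K)/21\ge2T$. So the elapsed time, and hence $\|\theta\|_\infty$, is $O(T)$ whenever a new state is entered, while the leading gap is at least $T$. ∎

### B.4 Universality

We compile a class of differential equations into data, simulate a machine with such an equation, and then program the machine. We start with a scalar estimate.

**Lemma B.6.** Let $\dot y=-f+e$ on an interval, where $fy\ge0$ everywhere and $|f|\ge\frac12|\tanh y|$ on a subinterval of length $r/2$. Then
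$$|y_{\rm end}|\le\exp(|y_{\rm start}|-r/4)+\int|e| .$$

*Proof.* The function $w(s)=\max\{0,|y(s)|-\int_{\rm start}^s|e|\}$ is nonincreasing. On the subinterval it satisfies $\dot w\le-\frac12\tanh w$, so $\sinh w$ shrinks by the factor $e^{-r/4}$. Now use $w\le\sinh w\le e^w$. ∎

A *spin system* on $\mathbb R^D$ consists of a finite list of affine forms $\ell$ and a table $F$. The table assigns a vector in $[-1,1]^D$ to each sign pattern $\sigma=(\sigma_\ell)$. At a point $x$, draw the spins $\sigma_\ell\in\{\pm1\}$ independently with means $\tanh\ell(x)$, and set $\bar F(x)=\mathbb EF(\sigma)$. Let
$$\phi(f)=\frac{3f}{4-f^2}.$$
On $[-1,1]$, this function is odd and Lipschitz, with $\phi(1)=1$ and $\frac34|f|\le|\phi(f)|\le|f|$.

**Lemma B.7 (Compiler).** Consider a spin system whose constant terms $\ell(0)$ are integer multiples of $\ln2$. There is a separable dataset with features in $[-1,1]$, and a linear function $x$ of $\theta$, with the following property. After a linear change of time, Sophia-E started from zero satisfies
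$$x(0)=0,\qquad \dot x=\phi(\bar F(x))+e,\qquad\int_0^\infty\|e\|_\infty\le E,\tag{9}$$
where $E$ does not depend on the constant terms. In this time scale, $\|\theta(s)\|_\infty/s$ tends to an explicit positive constant. If $\gamma$, $F$ and the linear parts of the forms are rational, the features can be taken in $\{-1,0,1\}$.

*Proof.* First add a dummy variable whose table entry is always 1.

*The data.* Let $W(\sigma)=\sum_\ell\sigma_\ell\nabla\ell$. Choose positive integers $A\ge2\max_\sigma\|W(\sigma)\|_\infty$ and $P\ge3\gamma$, and a small rational $c>0$. Put
$$\alpha_{j\pm}(\sigma)=c\,(A\mp W_j(\sigma))\in[cA/2,\,3cA/2].$$
Each variable $j$ gets two blocks $j+$ and $j-$ of $N$ features. For each pair $(\sigma,\sigma')$ of sign patterns, form an example whose entries in block $j\pm$ have mean $\bar a$ and mean square $\bar b$, where
$$\bar a=\frac{\alpha_{j\pm}(\sigma)+\alpha_{j\pm}(\sigma')}2,\qquad \bar b=\frac P\gamma\,\alpha_{j\pm}(\sigma')\,\big(2\mp F_j(\sigma)\big).$$
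For small $c$ we have $0<\bar a\le\bar b\le1/4$. In general, take $N=2$ and the entries $\bar a\pm\sqrt{\bar b-\bar a^2}$. In the rational case, take $N$ to clear all denominators. Use $N(\bar b+\bar a)/2$ entries equal to $1$ and $N(\bar b-\bar a)/2$ entries equal to $-1$, and fill the rest with zeros.

Include all $N$ simultaneous cyclic shifts of the blocks. Repeat each of these examples a number of times proportional to $\exp\sum_\ell(\sigma_\ell+\sigma'_\ell)\ell(0)$, which is an integer power of 2.

All block means are positive, so the all-ones vector separates the data. Averaging over shifts shows that it is the unique maximizer of $z_{\min}$ on the cube.

*The vector field.* By symmetry, the weights in block $j\pm$ share a value $\theta_{j\pm}$ at all times. Put $x_j=\frac{Nc}2(\theta_{j+}-\theta_{j-})$. An example of type $(\sigma,\sigma')$ has margin
$$NcA\sum_j(\theta_{j+}+\theta_{j-})-\langle W(\sigma)+W(\sigma'),x\rangle .$$
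So the total weight that $p$ gives to this type is proportional to $\exp\sum_\ell(\sigma_\ell+\sigma_\ell')\ell(x)$. Thus $\sigma$ and $\sigma'$ are independent copies of the spins at $x$. The factor $\mathbb E\alpha_{j\pm}$ cancels in (1), leaving
$$U_{j\pm}=\frac1{P(2\mp\bar F_j(x))}\in\Big[\frac1{3P},\frac1P\Big],\qquad U_{j+}-U_{j-}=\frac2{3P}\,\phi(\bar F_j(x)).$$
This gives the equation in (9) for the time variable $s=Nc\,\tau/(3P)$.

*The error.* After summing over shifts, the numerator of each update is a sum of positive terms. So all updates are positive and all margins are nonnegative. Hence $q_i\ge e^{-z_i}/2$ and $r_i\le e^{-z_i}$.

Whenever $\delta_t\le1/2$, it follows that $u_t\ge U(\theta_t)/6\ge1/(18P)$. The other steps have total length at most $2\sum\eta_t\delta_t$. So $z_{\min}\ge c'\tau-C$ for some $c'>0$, and the bound of Lemma B.2 is integrable. None of these constants depends on the multiplicities, which is the only place where the constant terms enter.

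Finally, the dummy variable gives $\|\theta\|_\infty/\tau\to1/P$. ∎

A *threshold machine* has an integer state vector $Z_l$, finitely many affine forms $\psi$ with integer constant terms, and a table $\Delta$ whose values are vectors of signs. It runs by
$$Z_0=0,\qquad Z_{l+1}=Z_l+\Delta_l,\qquad\Delta_l=\Delta\big((\operatorname{sign}\psi(Z_l))_\psi\big).$$
We require $|\psi(Z_l)|\ge1/3$ for all $\psi$ and $l$.

**Lemma B.8 (Simulation).** For every threshold machine, Lemma B.7 yields a dataset and test points with the following property. Training is divided into cycles $l=0,1,\dots$, and during cycle $l$ the normalized logits equal
$$\frac{\sum_{i<l}r_i\Delta_i}{\sum_{i<l}r_i}+o(1),\tag{10}$$
where $r_i$ is increasing and $r_i=\Theta(i+1)$. If the forms $\psi$ are rational, then so are the table and the linear parts of the spin system.

*Proof.* Let $M$ be a large integer multiple of $\ln2$. It will enter only through constant terms, so $E$ does not depend on $M$. In Steps 1–3, the constants in $O(\cdot)$ are independent of $M$ and $l$.

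Write $[\ell]$ for the spin of the form $\ell$. A nested expression $[\ell+M[\ell']]$ means $[\ell+M]$ if $[\ell']=1$, and $[\ell-M]$ otherwise.

*Step 1: a clock that slows down.* Take two variables with
$$F_{c_1}=-[c_2],\qquad F_{c_2}=[c_1+M[c_2]].$$
Translate $c_1$ so that the clock starts at $(r_0,0)$, where $r_0=K_0M$ and $K_0$ is a large absolute integer.

If spins are replaced by signs, the path from $(r,0)$ is the polygon through
$$(-M,\,r+M),\quad(-r-2M,\,0),\quad(M,\,-r-3M),\quad(r+4M,\,0).$$
It takes time $4r+8M$. We claim that the true path from $(r,0)$, with $r\ge r_0$, stays within $O(1)$ of this motion for one lap and a further time $M$.

Cut the polygon at the midpoints of its edges, so that each piece contains one vertex. On each piece, one coordinate has constant ideal velocity $\pm1$. As long as the deviation is at most $M$, the spins that determine this velocity have arguments of size at least $r/3$. So the deviation in this coordinate grows by at most $E+O(re^{-r/2})=O(1)$.

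The other coordinate has velocity $\pm\phi(\tanh(s-s_0+O(1)))$, where $s_0$ is the ideal time of the vertex, up to an error with integral $O(1)$. This velocity differs from the ideal one, $\pm\operatorname{sign}(s-s_0)$, by a function whose absolute value has integral $O(1)$. There are five pieces, so for large $M$ the deviation is $O(1)$ and never reaches $M$. This proves the claim.

By induction, cycle $l$ starts at a point $(r_l,0)$ and lasts $4r_l+O(M)$, with $r_{l+1}-r_l\in[3M,5M]$.

*Step 2: gates.* Consider the three cones
$$c_2>2|c_1|,\qquad -c_1>2|c_2|,\qquad -c_2>2|c_1| .$$
Each is the set where two linear forms are positive. Let $G_i\in\{0,1\}$ indicate that both spins of cone $i$ equal 1, and let $\bar G_i=\mathbb EG_i$.

Write $r=r_l$, and measure time $s$ from the start of cycle $l$. The clock is within $O(M)$ of the uniform motion on $|c_1|+|c_2|=r$, which lies in cone $i$ when $|s-ir|<r/3$. For large $K_0$, it follows that:

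- $\bar G_i=1-O(e^{-r/4})$ when $|s-ir|\le r/4$;
- $\bar G_i=O(e^{-r/4})$ outside *window $i$*, defined by $|s-ir|\le r/2$;
- the integral of $\phi(\bar G_3)$ over the cycle is $2r/3+O(M)$.

*Step 3: registers.* Add four vectors of the same length as $Z$: a state $X$, a copy $Y$, a decision $V$ and an output $\Lambda$. Their table entries are, coordinate-wise,
$$
\begin{aligned}
F_Y&=G_1\,[X-Y], & F_V&=-G_1[V]+\tfrac1{10}(1-G_1)G_2\,\Delta\big(([M\psi(X/M)])_\psi\big),\\
F_X&=G_3\,[Y+M[V]-X], & F_\Lambda&=G_3\,[V].
\end{aligned}
$$
Let $E_l=e^{-r_l/100}+\int_{\text{cycle }l}\|e\|_\infty$. For large $M$, we have $\sum_lE_l\le E+1$. Outside the windows in which it is driven, each register moves by $O(E_l)$ during cycle $l$.

We prove by induction that at the start of cycle $l$,
$$\|X-MZ_l\|_\infty\le C\sum_{i<l}E_i,\qquad\|Y-X\|_\infty\le2M,\qquad\|V\|_\infty\le r_l/8,$$
with an absolute constant $C$. This holds for $l=0$.

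In window 1, apply Lemma B.6 to each coordinate of $Y-X$ and of $V$. Both end up $O(E_l)$.

In window 2, $X=MZ_l+O(1)$. So each $M\psi(X/M)$ has the sign of $\psi(Z_l)$ and size at least $M/4$. For large $M$, the table therefore returns $\Delta_l$ with probability at least $0.99$. Up to errors with integral $O(E_l)$, each coordinate of $\Delta_l\odot V$ grows at a rate in $[0,1/10]$. The rate is at least $1/16$ on the middle half of the window. These coordinates end up in $[r/40,r/8]$ and remain there for the rest of the cycle.

In window 3, each coordinate of $[V]$ agrees with $\Delta_l$ except with probability at most $e^{-r/20}$. Lemma B.6, applied to $X-Y-M\Delta_l$, makes this quantity $O(E_l)$.

Over the whole cycle, $X$ therefore changes by $M\Delta_l+O(E_l)$, with an absolute constant. This completes the induction.

*Step 4: the output.* During cycle $l$, the register $\Lambda$ changes by $\frac23r_l\Delta_l+O(M)$. Fix $M$, and let $s$ now denote total time. Then $s=4\sum_{i<l}r_i+O(l)=\Theta(l^2)$ during cycle $l$, so $6\Lambda/s$ equals (10). The register $\Lambda$ is linear in $\theta$, and $\|\theta\|_\infty/s$ converges. Hence suitable test points have these normalized logits. Explicitly, take 9 times the difference between a coordinate vector from the $+$ block and one from the $-$ block of each output variable. ∎

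*Proof of Theorem 3.6.* Threshold machines can run ordinary counter programs. The half-sum of two coordinates of $Z$ is a counter that can change by $-1$, $0$ or $1$ at each step. A finite control state is stored in counters with values in $\{0,1\}$. Zero tests and comparisons use forms such as $2(A-A')+1$, which take odd integer values. Two programs can run in parallel and read each other's counters. We add $J$ output coordinates, whose increments the program chooses freely, and keep only their test points.

(b) Simulate the given machine. Output $+1$ until it halts and $-1$ afterwards. By (10), the normalized logit has the required limit.

All forms are rational, so the data can be taken ternary. The bounds in Lemmas B.1, B.2, B.7 and B.8 are computable from the machine, $\gamma$, $k$, and fixed rational upper bounds on $\|\eta\|_2$ and on $\beta_1,\beta_2$ (the latter below 1). So a sufficient $M$, and hence the dataset, is computable.

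(a) *Necessity.* By Theorem 3.3, $\|\theta_t\|_\infty\to\infty$. So $(f_t)$ is bounded and $f_{t+1}-f_t\to0$. Its limit set is nonempty and compact. It is also connected: otherwise the sequence would cross the gap between two separated parts infinitely often, and would have a limit point in the gap.

*Sufficiency.* By rescaling the test points, assume $\mathcal K\subset[-1,1]^J$.

*The itinerary.* Since $\mathcal K$ is compact and connected, for each $N\ge1$ there is a finite chain in $\mathcal K$ that is $1/N$-dense and has steps of $\ell_\infty$ length at most $1/N$. Start each chain where the previous one ends.

Record a point $w$ of the $N$-th chain as the integer vector $(W,N)$ with $W=\lfloor Nw\rfloor$. Starting from $(0,0)$, each coordinate of this record changes by at most 1 at a time. So the itinerary is a sequence of moves from a finite alphabet, and the limit set of $W/N$ is $\mathcal K$.

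Insert idle moves, as specified below. Encode the resulting sequence, in blocks of fixed length, as the base-4 digits of a number $\xi\in(0,1)$, using only the digits 1 and 2.

*Reading the itinerary.* The first program has two nonnegative counters $A,A'$ and the form $\psi=A-\xi A'-1$. To read digit $j$, it raises $A'$ to $4^j$ while $A=0$. It then raises $A$ until $\psi>0$, which happens at $A=\lfloor4^j\xi\rfloor+2$. This value modulo 4 reveals the digit. Finally it returns $A$ to 0.

The fractional part of $4^j\xi$ lies in $[1/3,2/3]$, and $\psi\le-1$ whenever $A=0$. So $|\psi|\ge1/3$ at all times.

After each block of digits, the program applies the decoded move to counters $(W,N)$. The time at which a move is applied depends only on the digits read so far. We can therefore insert enough idle moves that the times $l_1<l_2<\dots$ of the other moves satisfy $l_{i+1}\ge(i+1)l_i$. In particular, at step $l$ we have $N\to\infty$ and $N=o(l)$.

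*Producing the output.* In parallel, a second program sweeps a counter back and forth between $-N$ and $N$. Output $j$ is $+1$ when this counter is at most $W_j$, and $-1$ otherwise. Over a full sweep of $4N$ steps with $(W,N)$ fixed, the outputs average to $W/N+O(1/N)$.

Let $w_l$ be the value of $W/N$ at step $l$, and let $\Delta_i$ now denote only the output increments. For fixed $\alpha>0$ and large $l$, the interval $[\alpha l,l]$ contains at most one non-idle move, and this move changes $W/N$ by $O(1/N)$. Hence
$$\max_{l'\le l}\Big\|\sum_{i<l'}(\Delta_i-w_l)\Big\|_\infty\le2\alpha l+O(l/N+N).$$
Since $\alpha$ is arbitrary, the left side is $o(l)$. The weights $r_i$ are increasing and of order $i+1$, so summation by parts shows that (10) equals $w_l+o(1)$. Its limit set is $\mathcal K$.

For a given $J$, the machine depends on $\mathcal K$ only through the coefficient $\xi$. So the dimension of the dataset depends only on $J$. ∎
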